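\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{The Collatz Method for Positive Biquadratic Tensors:\\
Universality, Undecidability and a Convergent Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
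\maketitle

\begin{abstract}
Cui and Qi proposed a Collatz method for the largest M-eigenvalue of an irreducible nonnegative biquadratic tensor and left its convergence open. We show that the method fails on an open set of starting points for a positive $3\times3\times3\times3$ tensor. Uniqueness of the nonnegative M-eigenpair does not limit such failures. Every polynomial map of a cube into its interior is conjugate, on an attracting set, to an iterate of the Collatz map of a positive, fully symmetric tensor with exactly one nonnegative M-eigenpair. For one such tensor, of large size and with integer entries, it is undecidable whether the method converges in exact arithmetic from a given rational starting point, and the probability of convergence from a uniformly random starting point is not computable. We also give a counterexample to the min-max characterization of the smallest M$^+$-eigenvalue. Finally, a geometrically damped Collatz method is shown to converge to a positive M-eigenpair for every irreducible nonnegative biquadratic tensor and every positive starting point.
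\end{abstract}

\section{Introduction}

Let $m,n\ge2$. A {\bf biquadratic tensor} is an array $\A=(a_{i_1j_1i_2j_2})\in\R^{m\times n\times m\times n}$. It defines the form
$$f(\x,\y)=\sum_{i_1,i_2=1}^m\sum_{j_1,j_2=1}^n a_{i_1j_1i_2j_2}x_{i_1}y_{j_1}x_{i_2}y_{j_2},$$
whose critical values on the product of the unit spheres are the {\bf M-eigenvalues} of $\A$. We write $NBQ(m,n)$ for the set of such tensors with nonnegative entries. We call $\A$ {\bf positive} if all its entries are positive, and {\bf fully symmetric} if $m=n$ and its entries are invariant under all permutations of the four indices.

M-eigenvalues originate in the work of Qi, Dai and Han \cite{QDH09} on strong ellipticity. The nonnegative case was studied in \cite{DLQY20,CQ25,QCX25}. Cui and Qi \cite{CQ25} proved a weak Perron-Frobenius theorem and proposed a Collatz method for the largest M-eigenvalue. The method succeeded in all their experiments with random starting points. They posed its convergence as an open problem, and asked whether more can be said for positive tensors.

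There are good reasons to expect convergence. For a positive matrix, the Collatz method converges to the unique nonnegative eigenvector. The same holds for H-eigenvalues of positive tensors \cite{NQZ09,CPZ11,FGH13}. Gautier and Tudisco \cite{GT19} obtain uniqueness and convergence for multilinear problems whenever certain Birkhoff contraction ratios are small enough. Two obstacles are also known. The symmetric higher-order power method can oscillate for tensors with entries of both signs \cite{KR02}, which led to shifted methods \cite{KM11,WQZ09}. In addition, nonnegative Z- and M-eigenvectors need not be unique \cite{CPZ13,DLQY20}. It is therefore natural to hope that positivity, symmetry and uniqueness together force convergence. We show that under all three assumptions the Collatz method can still reproduce arbitrary polynomial dynamics.

In the next section we recall the method and give two small examples. The first answers the convergence problem in the negative. The second shows that the min-max characterization of the smallest M$^+$-eigenvalue stated in \cite{CQ25} is not correct.

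In Section 3 we construct positive, fully symmetric tensors that have exactly one nonnegative M-eigenpair, and whose Collatz iteration runs through a prescribed cycle of quadratic maps.

In Section 4 we prove the main result, Theorem \ref{thm:univ}. Every polynomial map of a cube into its interior is conjugate, on an attracting set, to an iterate of the Collatz map of one of these tensors. In particular the method can be chaotic. On an open set of starting points, its ``upper bound'' stays below half of the only M$^+$-eigenvalue.

In Section 5 we deduce that, for one fixed tensor of this kind, convergence from a given rational starting point is undecidable and the probability of convergence is not computable (Theorem \ref{thm:undec}). Undecidability results for other dynamical systems are well known. They cover polynomial differential equations \cite{GCB08}, basins of analytic maps \cite{GZ14}, analytic maps of spheres \cite{CMP21} and, recently, sign problems for polynomial maps \cite{Pos26}. Our simulation of counter machines uses the two-phase scheme of Branicky \cite{Br95} and a slowing of time as in \cite{CMP21}. The way in which we put a map inside a gradient resembles the lifts used by Tao \cite{Ta17} for potential wells. The new part is the realization of such dynamics under the constraints of Perron-Frobenius theory.

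In Section 6 we show that a geometric mean repairs the method. The modified iteration converges to a positive M-eigenpair for every irreducible tensor and every positive starting point. Section 7 contains some final remarks.

\section{The Collatz Method and Two Counterexamples}

Let $\A\in NBQ(m,n)$. Put $\vg=\frac12\nabla_\x f$ and $\vh=\frac12\nabla_\y f$, so that $\x^\top\vg=\y^\top\vh=f$. Let $\Sp$ be the set of pairs $(\x,\y)$ of nonnegative unit vectors. A pair in $\Sp$ with $\vg=\lambda\x$ and $\vh=\lambda\y$ is an {\bf M$^+$-eigenpair}, and $\lambda$ is an {\bf M$^+$-eigenvalue}. If the pair is positive, we write M$^{++}$ instead. The M-spectral radius $\rho_M(\A)$ is the largest modulus of an M-eigenvalue, and it is always an M$^+$-eigenvalue \cite[Section 3]{CQ25}. The tensor is {\bf irreducible} if the symmetric parts of all the matrices $\A(:,j,:,j)$ and $\A(i,:,i,:)$ are irreducible. Positive tensors are irreducible.

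The Collatz method of \cite{CQ25} is the iteration $(\x_{t+1},\y_{t+1})=\Phi(\x_t,\y_t)$, where
$$\Phi(\x,\y)=\left(\frac{\vg}{\|\vg\|},\frac{\vh}{\|\vh\|}\right).$$
At a positive pair it reports the bounds
$$\underline\lambda=\min_{i,j}\left\{\frac{g_i}{x_i},\frac{h_j}{y_j}\right\},\qquad
\bar\lambda=\max_{i,j}\left\{\frac{g_i}{x_i},\frac{h_j}{y_j}\right\}.$$
We study the iteration in exact arithmetic and without a stopping rule. Starting vectors are always understood to be normalized. For a positive tensor, $\Phi$ is continuous on $\Sp$ and its fixed points are the M$^+$-eigenpairs.

If $\A$ is fully symmetric, we regard it as a symmetric $4$-linear form. It is then determined by the quartic form $F(\x)=\A(\x,\x,\x,\x)$, and
$$\vg=\A(\cdot,\x,\y,\y),\qquad \vh=\A(\cdot,\y,\x,\x).$$
For $\x=\y$, the Collatz method is the symmetric higher-order power method.

\begin{example}\label{ex:cycle}
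Let $m=n=3$, with indices modulo $3$. Let an entry of $\A$ be $251$ if its indices are a permutation of $(k,k,k,k+1)$ for some $k$, and $1$ otherwise. Then
$$g_i=250\,(x_{i-1}y_{i-1}^2+x_{i+1}y_i^2+2x_iy_iy_{i+1})+\Big(\sum_l x_l\Big)\Big(\sum_l y_l\Big)^2 .$$
Consider the open cones
$$\Omega_k=\{\x>0:\ x_{k+1}<0.02\,x_k,\ x_{k-1}<0.07\,x_k\}.$$
If $\x,\y\in\Omega_k$ are scaled so that $x_k=y_k=1$, then $g_{k+1}>250$ and
\begin{align*}
g_{k-1}&<250\,(0.02^3+3\cdot0.07^2)+1.09^3<5,\\
g_k&<250\,(0.07^3+3\cdot0.02)+1.09^3<17.5 .
\end{align*}
Hence $\vg\in\Omega_{k+1}$, and likewise $\vh\in\Omega_{k+1}$. The closures of the three cones meet only at the origin. So the method does not converge from any point of $\Omega_1\times\Omega_1$. Comparing $g_{k+1}/x_{k+1}$ with $g_k/x_k$ shows that $\bar\lambda>700\,\underline\lambda$ at every step.
\end{example}

Let $\rho_*$ be the infimum of $\bar\lambda$ over the positive pairs in $\Sp$, and let $\lambda^+_{\min}$ be the smallest M$^+$-eigenvalue. It is stated in \cite[Section 4]{CQ25} that $\rho_*=\lambda^+_{\min}$ for irreducible tensors. In fact the ratio $\lambda^+_{\min}/\rho_*$ is unbounded.

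\begin{example}
Let $m=n=2$ and $\kappa\ge8$. The symmetric tensor with the form
$$f=\kappa x_2^2y_2^2+2x_1x_2(y_1^2+y_2^2)+2(x_1^2+x_2^2)y_1y_2$$
is irreducible. For $\x=(\cos a,\sin a)^\top$ and $\y=(\cos b,\sin b)^\top$ we have $f=\kappa\sin^2a\sin^2b+\sin2a+\sin2b$. At a critical point with $a,b\in[0,\pi/2]$,
$$2\cos2a=-\kappa\sin2a\sin^2b\le0 .$$
Thus $a\ge\pi/4$, and likewise $b\ge\pi/4$. This gives $\lambda^+_{\min}\ge\kappa/4$. On the other hand, for $a=b$,
$$\bar\lambda=\sin2a+\max\{\tan a,\ \kappa\sin^2a+\cot a\}.$$
Taking $\sin a=\kappa^{-1/3}$ gives $\rho_*\le2\kappa^{1/3}+1$. For $\kappa=1000$ we get $\rho_*\le21$ and $\lambda^+_{\min}\ge250$.
\end{example}

\section{Positive Tensors with a Unique M$^+$-Eigenpair}

\subsection{The construction}

\begin{Def}
A {\bf quadratic cycle} of length $L\ge4$ consists of the following data.
\begin{itemize}
\item[(i)] Disjoint nonempty finite sets $I_k$, $k\in\mathbb Z/L\mathbb Z$, called blocks, with union $I$.
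\item[(ii)] Weights $\omega_i>0$, $i\in I$. We put $N_k(\z)=\sum_{i\in I_k}\omega_iz_i$.
\item[(iii)] For each $j\in I_{k+1}$, a quadratic form $Q_j$ in the variables $z_i$, $i\in I_k$, all of whose coefficients are positive. We require $\sum_{j\in I_{k+1}}Q_j=N_k^2$.
\end{itemize}
\end{Def}

We write $Q=(Q_j)_{j\in I}$, and $Q(\z,\w)$ for the associated symmetric bilinear map. Let $\Delta_k$ be the simplex of nonnegative $\z\in\R^I$ that are supported on $I_k$ and satisfy $N_k(\z)=1$. For $\z\in\Delta_k$, the vector $Q(\z)$ is a positive probability vector on $I_{k+1}$. We put
$$G_k(\z)=N_{k+1}(Q(\z)),\qquad R_k(\z)=Q(\z)/G_k(\z)\in\Delta_{k+1},$$
and call $G_k$ the {\bf gain}.

Fix a quadratic cycle. Let $n=1+|I|$, and index the coordinates of $\R^n$ by $\{*\}\cup I$. The construction has three positive parameters, chosen in this order: a large $\Gamma$, a small $\eta\le1$, and a small $\eps$. Put
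$$\gamma=5\eps,\qquad K=\frac1{16\gamma^2}.$$
Define a matrix $E$ on $I\times I$ as follows. If $i,j$ lie in the same block, then $E_{ij}=0$. If $i\in I_k$ and $j\in I_{k+1}$, then $E_{ij}=4\omega_i$ and $E_{ji}=\omega_i$. All other entries equal $\Gamma$.

\begin{Lem}\label{lem:basis}
For small $\eps$ there is a basis $\vc$, $\vd_j$ $(j\in I)$ of $\R^n$ such that $\|\vc\|=1$, $\vc^\top\vd_j=0$,
\begin{equation}\label{eq:gram}
\vd_i^\top\vd_j=\gamma\omega_i\qquad(i\in I_k,\ j\in I_{k+1}),
\end{equation}
and
$$\vc=\ve_*+\eps\sum_{i\in I}\ve_i+O(\eps^2),\qquad
\vd_j=\ve_j-\eps\ve_*+\eps\sum_{i\in I}E_{ij}\ve_i+O(\eps^2).$$
The entries of these vectors are rational functions of $\eps$, regular at $0$. They have rational coefficients if $E$ is rational.
\end{Lem}

\begin{proof}
Order $I$, and construct vectors $\tilde\vd_j\in\R^I$ successively in the form
$$\tilde\vd_j=\ve_j+\eps\sum_iE_{ij}\ve_i+\sum_{i\in J}t_i\ve_i .$$
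Here $J$ consists of the earlier indices in the two blocks adjacent to the block of $j$. The values of $\tilde\vd_i^\top\tilde\vd_j$, $i\in J$, prescribed by \eqref{eq:gram} give a linear system for $(t_i)$. Its matrix is $\mathrm{Id}+O(\eps)$. Its right side is $O(\eps^2)$, because $4+1=5$. So $t_i=O(\eps^2)$.

Now let $W=\sum_{i\in I}(\ve_i\ve_*^\top-\ve_*\ve_i^\top)$. Apply the orthogonal matrix
$$(\mathrm{Id}-\eps W/2)^{-1}(\mathrm{Id}+\eps W/2)=\mathrm{Id}+\eps W+O(\eps^2)$$
to $\ve_*$ and to the $\tilde\vd_j$.
\end{proof}

Write $\x=p\vc+\sum_iz_i\vd_i$, so that $p=\vc^\top\x$. Let $V_k$ be the span of $\vc$ and the $\vd_i$ with $i\in I_k$. By \eqref{eq:gram}, the linear forms
$$\phi_j(\x)=\vd_j^\top\x-\gamma N_k(\z),\qquad j\in I_{k+1},$$
vanish on $V_k$. They depend on $\z$ only.

Call a monomial of degree four {\bf mixed} if, for every $k$, at least two of its factors, counted with multiplicity, have an index in $I\setminus I_k$. The variables $p$ and $x_*$ have index $*$. Let $\Pi$ be the sum of all mixed monomials in $(p,\z)$. We define $\A$ to be the fully symmetric tensor with quartic form $F=Kp^4+H$, where
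\begin{equation}\label{eq:H}
H=\sum_k\Big[\gamma N_k(\z)^3\big(N_k(\z)+4p\big)+4\big(N_k(\z)+3p\big)\sum_{j\in I_{k+1}}Q_j(\z)\phi_j(\x)\Big]+\eta\Pi .
\end{equation}
The form $H$ has degree at most one in $p$, and its coefficients are regular at $\eps=0$.

\begin{Lem}\label{lem:action}
Let $\x=\gamma\sigma\vc+\sum_iz_i\vd_i$ and $\y=\gamma\tau\vc+\sum_iw_i\vd_i$ lie in $V_k$, with $N_k(\z)=N_k(\w)=1$. Then
$$\vg=\gamma\Big(1+\frac{\sigma\tau^2}{16}\Big)\vc+\sum_{j\in I_{k+1}}\Big[\frac{1+3\gamma\sigma}3Q_j(\w)+\frac{2(1+3\gamma\tau)}3Q_j(\z,\w)\Big]\vd_j .$$
\end{Lem}

\begin{proof}
The form $\Pi$ and the summands of \eqref{eq:H} with index other than $k$ vanish to second order on $V_k$. Also $\phi_j=0$ on $V_k$ for $j\in I_{k+1}$. So, at a point of $V_k$ and with $N=N_k(\z)$,
\begin{align*}
\tfrac14\nabla F&=(Kp^3+\gamma N^3)\vc+\gamma N^2(N+3p)\nabla N+(N+3p)\sum_{j\in I_{k+1}}Q_j(\z)(\vd_j-\gamma\nabla N)\\
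&=(Kp^3+\gamma N^3)\vc+(N+3p)\sum_{j\in I_{k+1}}Q_j(\z)\vd_j .
\end{align*}
Since $V_k$ is a linear subspace, polarizing this identity gives $\A(\cdot,\x,\y,\y)$.
\end{proof}

The form $H$ has coefficients of both signs in the variables $(p,\z)$. The next lemma shows that $\A$ is nevertheless positive.

\begin{Lem}\label{lem:pos}
Let $\Gamma$ be large enough, and then $\eta>0$ small enough. There is $b>0$ such that, for all small $\eps>0$, every entry of $\A-\frac K2\vc\circ\vc\circ\vc\circ\vc$ is at least $b\eps$.
\end{Lem}

\begin{proof}
We bound the coefficients of $Kp^4/2+H$ in the standard coordinates. In this proof $N_k$ and $Q_j$ are evaluated at $(x_i)_{i\in I}$ unless an argument is shown. By Lemma \ref{lem:basis}, up to $O(\eps^2)$,
$$p=x_*+\eps\sum_{i\in I}x_i,\qquad z_i=x_i+\eps\dot z_i,\quad\text{where }\ \dot z_i=-x_*-\sum_{l\in I}E_{il}x_l,$$
$$\phi_j=x_j+\eps\Big(-x_*-N_k+\sum_{i\in I\setminus I_k}E_{ij}x_i\Big)\qquad(j\in I_{k+1}).$$
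Write $H=H_0+\eps H_1+O(\eps^2)$. Then
\begin{equation}\label{eq:H0}
H_0=4\sum_k(N_k+3x_*)\sum_{j\in I_{k+1}}Q_jx_j+\eta\Pi(\x)
\end{equation}
has nonnegative coefficients. The form $Kp^4/2$ has positive coefficients, and those of the monomials divisible by $x_*^2$ are bounded away from zero as $\eps\to0$. This settles the monomials divisible by $x_*^2$. A mixed monomial has coefficient at least $\eta$ in $H_0$, so it is settled too.

Every other monomial has type $(a,k,k,k')$ with $a\in\{*,k\}$. By this we mean that it has two factors from block $k$, one from block $k'$, and one more that is $x_*$ or comes from block $k$. If $k'=k+1$, its coefficient in $H_0$ is positive. It remains to show that its coefficient in $H_1$ is positive when $k'\ne k+1$. Since $H_1$ is affine in $\eta$, it suffices to do so for $\eta=0$. In that case
\begin{multline*}
H_1=\sum_k\Big[N_k^4+4x_*N_k^3-12x_*^2N_k^2\\
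+4(N_k+3x_*)\sum_{j\in I_{k+1}}\sum_{i\in I\setminus I_k}E_{ij}Q_jx_i+4\sum_{j\in I_{k+1}}x_jU_j\Big],
\end{multline*}
where
$$U_j=\Big(N_k(\dot\z)+3\sum_{i\in I}x_i\Big)Q_j+2N_kQ_j(\x,\dot\z)+6x_*Q_j(\x,\dot\z).$$

The terms $N_k^4+4x_*N_k^3$ give positive coefficients to all monomials with $k'=k$. The double sum has nonnegative coefficients, and gives positive ones to all monomials with $k'\notin\{k,k+1\}$. For $k'=k-1$ these are at least a positive constant times $\Gamma$, because the blocks $k-1$ and $k+1$ are not adjacent when $L\ge4$.

It remains to examine $x_jU_j$. The first two terms of $U_j$ produce monomials with two factors from block $k$ and one from block $k+1$. These are mixed or of type $(a,k,k,k+1)$, and so are already settled. The third term produces monomials that are divisible by $x_*^2$, are mixed, or have type $(*,k+1,k+1,k)$. The coefficients of the last kind involve only entries $E_{il}=4\omega_i$ with $i\in I_k$ and $l\in I_{k+1}$. They do not depend on $\Gamma$, so the double sum with index $k+1$ dominates them for large $\Gamma$.
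\end{proof}

\subsection{Uniqueness and a dichotomy}

From now on $\Gamma$ is fixed as in Lemma \ref{lem:pos}. For a nonnegative unit vector $\x$ we have $p\ge\min_ic_i\ge\eps/2$. Put
$$\alpha(\x)=\frac{\|\x-p\vc\|}{p},\qquad\text{so that}\qquad \alpha(\x)\le\frac1p\le\frac{10}\gamma .$$

\begin{Lem}\label{lem:trap}
There is a constant $S$, independent of $\eta$ and $\eps$, with the following property for all small $\eta$ and then all small $\eps$. If $(\x,\y)\in\Sp$ and $\min\{\alpha(\x),\alpha(\y)\}\le1/(S\gamma)$, then the orbit of $(\x,\y)$ converges to $(\vc,\vc)$.
\end{Lem}

\begin{proof}
Put $q=\vc^\top\y$, $\alpha=\alpha(\x)$ and $\alpha'=\alpha(\y)$. By Lemma \ref{lem:pos}, $\vc^\top\vg\ge Kpq^2/2$. The component of $\vg$ orthogonal to $\vc$ comes from $H$ alone. The $4$-linear form of $H$ vanishes when two of its arguments equal $\vc$. So this component has norm at most $Cpq^2\alpha'(\alpha\alpha'+\alpha+\alpha')$, with $C$ independent of $\eta$ and $\eps$. Therefore the next pair satisfies
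$$\alpha(\x_1)\le\vartheta\alpha',\qquad\alpha(\y_1)\le\vartheta\alpha,$$
where
$$\vartheta=32C\gamma^2(\alpha\alpha'+\alpha+\alpha')\le32C\,(10/S+20\gamma).$$
For large $S$ and small $\eps$ we have $\vartheta\le1/2$. Then the hypothesis persists, and $\max\{\alpha,\alpha'\}$ is at least halved at each step.
\end{proof}

\begin{Thm}\label{thm:unique}
For all small $\eta$ and then all small $\eps$, the tensor $\A$ is positive and has the following properties.
\begin{itemize}
\item[(i)] Its only M$^+$-eigenpair is $(\vc,\vc)$, and $\rho_M(\A)=K$.
\item[(ii)] If an orbit in $\Sp$ does not converge to $(\vc,\vc)$, then it does not converge at all, $\bar\lambda_t\le K/2$ for all $t\ge1$, and $\liminf_t(\bar\lambda_t-\underline\lambda_t)>0$.
\end{itemize}
\end{Thm}

\begin{proof}
(i) Since $\nabla H(\vc)=0$, the pair $(\vc,\vc)$ is an M$^+$-eigenpair with eigenvalue $K$. Let $(\x,\y)$ be any M$^+$-eigenpair, with eigenvalue $\lambda$. The positive matrix $M=\A(\cdot,\cdot,\x,\y)$ satisfies $M\y=\lambda\x$ and $M\x=\lambda\y$. Thus $\x+\y$ is its Perron vector, and $M(\x-\y)=-\lambda(\x-\y)$. By Perron's theorem, $\x=\y$.

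Fix $\eta$, and suppose that such an $\x\ne\vc$ exists for a sequence of values $\eps\to0$. By Lemma \ref{lem:trap}, $p\le S\gamma$, and so $Kp^3\to0$. Along a subsequence we obtain a nonnegative unit vector $\x^0$ with
$$x^0_*=0,\qquad\nabla H_0(\x^0)=4\lambda^0\x^0 .$$
Choose a block $I_k$ on which $\x^0$ is not zero. By \eqref{eq:H0}, $\partial_jH_0(\x^0)>0$ for $j\in I_{k+1}$, so $x_j^0>0$. But then
$$\partial_*H_0(\x^0)\ge12\sum_{j\in I_{k+1}}Q_j(\x^0)x^0_j>0,$$
which contradicts $x^0_*=0$. This proves uniqueness. As $\rho_M(\A)$ is an M$^+$-eigenvalue, it equals $K$.

(ii) By Lemma \ref{lem:trap}, both $\vc^\top\x_t$ and $\vc^\top\y_t$ are at most $S\gamma$ for all $t$. Hence $\|\vg\|,\|\vh\|\le C$ along the orbit, with $C$ independent of $\eps$. All coordinates of $\vg$ and $\vh$ are at least $b\eps$. So for $t\ge1$ all coordinates of $\x_t$ and $\y_t$ are at least $b\eps/C$, and
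$$\bar\lambda_t\le\frac{C^2}{b\eps}\le\frac K2$$
when $\eps$ is small. If the orbit converged, or if $\bar\lambda_t-\underline\lambda_t$ tended to zero along a subsequence, there would be an M$^+$-eigenvalue at most $K/2$. This contradicts (i).
\end{proof}

\section{A Universality Theorem}

Let $\C=[-1,1]^\ell$. Let $P$ be a polynomial map of $\C$ into its interior, and let $G$ be a polynomial that is positive on $\C$. We first encode $P$ in a quadratic cycle whose gain is $G$.

Choose rational numbers $0<\omega_-<1<\omega_+$ with $\omega_-<G<\omega_+$ on $\C$. Let $I_0=\{-1,1\}^\ell\times\{-,+\}$, and give the index $(\mathbf a,s)$ the weight $\omega_s$. Define $\pi:\Delta_0\to\C$ by
$$\pi(\z)=\sum_{\mathbf a,s}\omega_sz_{\mathbf a,s}\,\mathbf a .$$
For $\vu\in\C$ and $\omega_-<v<\omega_+$, define a probability vector on $I_0$ by
$$B(\vu,v)_{\mathbf a,s}=\beta_s\prod_{l=1}^\ell\frac{1+a_lu_l}2,\qquad
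\beta_+=\frac{v-\omega_-}{\omega_+-\omega_-},\quad\beta_-=1-\beta_+ .$$
Then $N_0(B(\vu,v))=v$ and $\pi(B(\vu,v)/v)=\vu$.

\begin{Lem}\label{lem:cycle}
For every large $L$ there is a quadratic cycle of length $L$, with this block $I_0$ and with all other weights equal to $1$, such that
$$Q\big(R_{L-2}\cdots R_0(\z)\big)=B\big(P(\vu),G(\vu)\big)\qquad\text{for }\z\in\Delta_0,\ \vu=\pi(\z).$$
Thus the first $L-1$ gains are $1$, the last gain is $G(\vu)$, and $\pi(R_{L-1}\cdots R_0(\z))=P(\vu)$. If $P$ and $G$ have rational coefficients, the cycle can be taken rational.
\end{Lem}

\begin{proof}
Put $\zeta=(\omega_iz_i)_{i\in I_0}$, a probability vector. The coordinates of $B(P(\vu),G(\vu))$ are polynomials in $\zeta$ that are positive on the probability simplex and sum to $1$ there. P\'olya's theorem \cite{Po28} says that a form positive on this simplex has only positive coefficients after multiplication by any sufficiently high power of $\sum_i\zeta_i$. So for all large $L$,
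$$B(P(\vu),G(\vu))=M\zeta^{\otimes2^L},$$
where $M$ is a positive matrix that is symmetric in the tensor factors. Its columns sum to $1$, because the corresponding forms sum to $(\sum_i\zeta_i)^{2^L}$.

For $1\le k<L$ let $I_k$ be a copy of $I_0^{2^k}$. Let $J_k$ be $1-s$ times the identity on $\R^{I_k}$ plus $s$ times the matrix with all entries $1/|I_k|$, where $s>0$ is small and rational. The first $L-1$ quadratic maps are
$$\zeta_0=\zeta,\qquad\zeta_{k+1}=J_{k+1}(\zeta_k\otimes\zeta_k).$$
Then $\zeta_{L-1}\otimes\zeta_{L-1}=\Lambda\zeta^{\otimes2^L}$, where $\Lambda$ has column sums $1$ and tends to the identity as $s\to0$. For small $s$, the matrix $M\Lambda^{-1}$ is positive and has column sums $1$. Take $M\Lambda^{-1}(\zeta_{L-1}\otimes\zeta_{L-1})$ as the last quadratic map.
\end{proof}

Fix such a cycle with $L\ge4$ and
\begin{equation}\label{eq:L}
2(\omega_+/\omega_-)(2/3)^L\le1/4,
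\end{equation}
and let $\A$ be the tensor of Section 3. Put
\begin{equation}\label{eq:start}
\x(\vu,\sigma)=\gamma\sigma\vc+\sum_{j\in I_0}B(\vu,1)_j\vd_j .
\end{equation}
For small $\eps$ this vector is positive, uniformly for $\sigma\in[1/2,2]$ and for $\vu$ in a given compact subset of the interior of $\C$. Indeed, its coordinate $*$ is $(5\sigma-1)\eps+O(\eps^2)$. A coordinate $i\in I_0$ is $B(\vu,1)_i+O(\eps)$. Any other coordinate $i$ is $\eps\sum_jE_{ij}B(\vu,1)_j+O(\eps^2)$.

Next we follow orbits that start near these vectors. Put $\|\z\|_\omega=\sum_i\omega_i|z_i|$. We say that $(\x,\y)\in\Sp$ is {\bf in phase $k$} if the following conditions hold. First, after multiplication by positive scalars,
$$\x=\gamma\sigma\vc+\sum_{i\in I}z_i\vd_i,\qquad\y=\gamma\tau\vc+\sum_{i\in I}w_i\vd_i,\qquad N_k(\z)=N_k(\w)=1 .$$
Second, if $\bar\z,\bar\w$ denote the restrictions of $\z,\w$ to $I_k$, then $\bar\z\in\Delta_k$, and the {\bf deviation}
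$$\delta=\|\bar\z-\bar\w\|_\omega+\|\z-\bar\z\|_\omega+\|\w-\bar\w\|_\omega$$
is at most $1$.

For such a pair $\sigma,\tau>0$. Moreover $\gamma\sigma\alpha(\x)$ and $\gamma\tau\alpha(\y)$ lie between positive constants that do not depend on $\eta$ or $\eps$. By Lemma \ref{lem:trap}, there is a constant $S_1\ge2$, also independent of $\eta$ and $\eps$, such that $\max\{\sigma,\tau\}>S_1$ implies convergence to $(\vc,\vc)$. We take $\eps$ so small that $3\gamma S_1\le1$.

\begin{Lem}\label{lem:track}
For all small $\eta$ and then all small $\eps$, there is $\delta_0>0$ with the following property. Let an orbit start in phase $0$ with deviation $\delta\le\delta_0$. Let $t_*\le\infty$ be the first time at which $\max\{\sigma_t,\tau_t\}>S_1$.
\begin{itemize}
\item[(i)] For $t\le t_*$, the pair $(\x_t,\y_t)$ is in phase $t \bmod L$, with deviation $O(\delta2^{-t/L})$. The orbit converges to $(\vc,\vc)$ if and only if $t_*<\infty$.
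\item[(ii)] Put $\vu_r=\pi(\bar\z_{Lr})$. If $L(r+1)\le t_*$, then
$$\bar\z_{L(r+1)}=\frac{B(P(\vu_r),G(\vu_r))}{G(\vu_r)}+O(\delta2^{-r}),\qquad\vu_{r+1}=P(\vu_r)+O(\delta2^{-r}).$$
\item[(iii)] Put $\hat G_t=G(\vu_r)$ if $t=Lr+L-1$, and $\hat G_t=1$ for all other $t$. If $t<t_*$, then
$$\sigma_{t+1}=\frac{1+\sigma_t\tau_t^2/16}{(1+\gamma\sigma_t+2\gamma\tau_t)\hat G_t}+O(\delta2^{-t/L}),$$
and the same holds with $\sigma$ and $\tau$ exchanged.
\end{itemize}
The implied constants depend on the tensor only.
\end{Lem}

\begin{proof}
Regard $\sigma,\tau\in[0,S_1]$ as parameters. Let $\Psi_k$ send $(\z,\w)$ to the corresponding coordinates of $\Phi(\x,\y)$, normalized by $N_{k+1}=1$. The term $Kp^4$ contributes only multiples of $\vc$ to $\vg$ and $\vh$, so $\Psi_k$ involves only $H$. It is therefore smooth in $(\z,\w,\sigma,\tau,\eta,\eps)$ near the compact set on which $\z=\w\in\Delta_k$ and $\eta=\eps=0$.

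By Lemma \ref{lem:action}, $\Psi_k(\z,\z)=(R_k(\z),R_k(\z))$ for $\z\in\Delta_k$ and for all parameter values. So the derivative of $\Psi_k$ at such a point induces a linear map on the normal variables
$$(\bar\z-\bar\w,\ \z-\bar\z,\ \w-\bar\w).$$
We compute this map at $\eta=\eps=0$. There $p=0$, and the form that matters is $4\sum_kN_k\sum_{j\in I_{k+1}}Q_jz_j$.

The Hessian of this form at a point of $\Delta_k$ has nonzero entries only in $I_k\times I_{k+1}$ and $I_{k+1}\times I_k$. So, among the perturbations outside block $k$, only those in block $k+1$ have a first-order effect, and this effect lies in block $k$. Since $L\ge4$, it disappears at the next step.

For perturbations inside block $k$, Lemma \ref{lem:action} gives the outputs
$$\tfrac13Q(\w)+\tfrac23Q(\z,\w)\quad\text{and}\quad\tfrac13Q(\z)+\tfrac23Q(\z,\w)$$
before normalization. Their difference is $\frac13Q(\w-\z,\w+\z)$. Its $\ell^1$-norm is at most $\frac23\|\z-\w\|_\omega$, because the $Q_j$ have positive coefficients and sum to $N_k^2$. Normalization changes nothing unless $k+1=0$. In that case it has Lipschitz constant at most $2\omega_+/\omega_-$, from the $\ell^1$-norm on probability vectors to $\|\cdot\|_\omega$.

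By \eqref{eq:L}, the normal derivative over $L$ steps from phase $0$ has norm at most $1/4$ when $\eta=\eps=0$. By compactness it has norm at most $1/3$ for all small $\eta$ and $\eps$, whatever the values of $\sigma_t,\tau_t\in[0,S_1]$ in these steps. Fix such $\eta$ and $\eps$. By Taylor's theorem, a small deviation $\delta$ remains $O(\delta)$ during $L$ steps, and is at most $\delta/3+O(\delta^2)\le\delta/2$ after them. The vectors $\bar\z_t$ stay in their simplices, since $R_k(\Delta_k)$ is a compact subset of the relative interior of $\Delta_{k+1}$.

This proves the first assertion of (i). The second follows from the choice of $S_1$ and the lower bound on $\gamma\sigma\alpha(\x)$. When the deviation is zero, (ii) and (iii) hold exactly by Lemmas \ref{lem:action} and \ref{lem:cycle}. The general case follows by smoothness.
\end{proof}

\begin{Thm}\label{thm:univ}
Let $P$ be a polynomial map of $\C=[-1,1]^\ell$ into its interior. There are integers $n$ and $L$, a positive and fully symmetric tensor $\A\in NBQ(n,n)$, and a smooth embedding $\iota$ of $\C$ into the positive pairs of $\Sp$, with the following properties.
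\begin{itemize}
\item[(i)] $\A$ has exactly one M$^+$-eigenpair.
\item[(ii)] $\Phi^L\circ\iota=\iota\circ P$.
\item[(iii)] The compact set $\bigcup_{0\le t<L}\Phi^t(\iota(\C))$ has a neighborhood in $\Sp$ from which every orbit approaches this set at a geometric rate. None of these orbits converges, and all of them satisfy $\bar\lambda_t\le\rho_M(\A)/2$ for $t\ge1$.
\end{itemize}
If $P$ has rational coefficients, $\A$ can be taken with integer entries.
\end{Thm}

\begin{proof}
The map $P$ sends a slightly larger cube into $\C$. After rescaling, we may assume that $P(\C)\subset\C'$, where the original cube $\C'$ lies in the interior of $\C$. Carry out the construction with $G\equiv1$. Then (i) is Theorem \ref{thm:unique}.

Consider the recursion of Lemma \ref{lem:track}(iii) without its error term. It maps $[0,2]^2$ into $[1/2,3/2]^2$. Its Lipschitz constant in the maximum norm is at most $3/4+9\gamma/2$, which is less than $1$ for small $\eps$. So it has a unique fixed point, and by symmetry this point has the form $(\sigma_*,\sigma_*)$. For $\vu\in\C'$, let $\iota(\vu)$ be the pair whose two components both equal the normalization of $\x(\vu,\sigma_*)$. This is an embedding, since $\pi$ recovers $\vu$. Lemmas \ref{lem:action} and \ref{lem:cycle} give (ii).

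A pair near $\iota(\C')$ is in phase $0$, with small deviation and with $\sigma,\tau\le2$. By Lemma \ref{lem:track}(iii), $\sigma_t,\tau_t\le2$ for all $t$, and $(\sigma_t,\tau_t)\to(\sigma_*,\sigma_*)$ geometrically. By parts (i) and (ii) of that lemma, the distance from $(\x_{Lr},\y_{Lr})$ to $\iota(\C')$ decays geometrically, and the orbit does not converge to $(\vc,\vc)$. By continuity, a pair near $\Phi^t(\iota(\C'))$ is mapped near $\iota(\C')$ in $L-t$ steps. Theorem \ref{thm:unique}(ii) now gives (iii).

If $P$ is rational, choose all parameters rational and clear denominators. Multiplying $\A$ by a positive number does not change $\Phi$.
\end{proof}

\begin{example}
The map $P(u)=3.9\,u(1-u)$ sends $[0.05,0.98]$ into its interior and has an orbit of period three there. So it has orbits of every period and is chaotic in the sense of Li and Yorke \cite{LY75}. By Theorem \ref{thm:univ}, the same chaotic dynamics occurs on an attracting set of the Collatz method, for a tensor with positive integer entries and a unique M$^+$-eigenpair.
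\end{example}

\section{An Undecidability Theorem}

Fix a recursively enumerable set $\HH\subset\mathbb N$ that is not decidable. Some register machine halts exactly on the inputs $\nu\in\HH$ \cite{Mi67}. Add one counter with values $0$ and $1$ for each instruction. The machine then becomes a recursion on $\mathbb N^J$,
$$\mathbf m(k+1)=\mathbf m(k)+D\big(\chi(\mathbf m(k))\big),\qquad\mathbf m(0)=(\nu,1,0,\dots,0).$$
Here $\chi_j(\mathbf m)$ is $1$ if $m_j=0$ and is $0$ otherwise, and $D$ maps $\{0,1\}^J$ to $\{-1,0,1\}^J$. The last counter $m_J$ is always $0$ if $\nu\notin\HH$, and is eventually always $1$ if $\nu\in\HH$.

To use Lemma \ref{lem:track}, we need a polynomial map of a cube into its interior that simulates this machine in spite of geometrically decaying errors. We build it from a differential equation.

\subsection{A robust simulation}

Let $\mu_j$ be the multi-affine polynomial that equals $2^{-D_j}$ on $\{0,1\}^J$. Its values on $[0,1]^J$ lie in $[1/2,2]$. For $r>0$ put
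$$\Theta(\zeta,\beta)=r^{-1}\beta\,\zeta(1-\zeta)+r(1-2\zeta).$$
Consider the following system in the time $s$, where $w$ is complex and $1\le j\le J$:
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot r&=-r,&\dot w&=\mathrm{i}w,\\
\dot a&=\Theta(a,\operatorname{Im}w-\tfrac12),&\dot b&=\Theta(b,-\operatorname{Im}w-\tfrac12),\\
\dot\zeta_j&=\Theta(\zeta_j,U_j-\tfrac34),\\
\dot V_j&=r^{-1}a\,(U_j\mu_j(\zeta)-V_j),\qquad&\dot U_j&=r^{-1}b\,(V_j-U_j).
\end{aligned}
\end{equation}
The variable $U_j$ stores $2^{-m_j}$, and $\zeta_j$ tests whether $m_j=0$. The clock $w$ opens the gates $a$ and $b$ in turn.

Let $Z$ be the vector of all real coordinates other than $r$. A {\bf near solution} is a continuous, piecewise smooth curve $(r,Z)$ with $r>0$ on which each real equation of \eqref{eq:ode} holds up to an error of at most $r/2$. For a small constant $\varrho>0$, put $\varrho_\nu=2^{-\nu}\varrho$. Let $Z^\nu$ be given by
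$$w=1,\qquad a=b=\zeta_j=\varrho_\nu^2,\qquad U_j=V_j=2^{-m_j(0)} .$$

\begin{Lem}\label{lem:ode}
Let $\varrho$ be small enough. Consider a near solution on an interval starting at $0$, with $\varrho_\nu/2\le r(0)\le2\varrho_\nu$ and $\|Z(0)-Z^\nu\|_\infty\le\varrho_\nu^3$. Then $\|Z\|_\infty\le3$ throughout. If $\nu\notin\HH$, then $U_J\ge0.9$ throughout. If $\nu\in\HH$ and the interval is $[0,\infty)$, then $U_J\le0.6$ for all large $s$.
\end{Lem}

\begin{proof}
It suffices to argue up to the first time at which $\|Z\|_\infty=4$. All implied constants are independent of $\nu$ and $\varrho$. We have
$$r(0)e^{-3s/2}\le r\le r(0)e^{-s/2},\qquad|w-e^{\mathrm is}|=O(\varrho_\nu).$$
The variables $a,b,\zeta_j$ stay in $[0,1]$, since their derivatives point inward at $0$ and at $1$.

\emph{Step 1: switching.} Let $\xi$ be one of $a,b,\zeta_j$. Suppose that its second argument $\beta$ in $\Theta$ is at most $-1/8$ on an interval of length at most $2\pi$ that starts at $s_0$. Put $\rho=r(s_0)$, so that $r\le\rho$ and $r$ is comparable to $\rho$ on this interval. While $1-\xi\le1/8$,
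$$\frac{d}{ds}(1-\xi)\ge\frac{7(1-\xi)}{64\rho}+\frac r4 .$$
So $1-\xi$ reaches $1/8$ within time $O(\rho\log(1/\rho))$ and does not fall below $1/8$ again. After that,
$$\dot\xi\le-\frac{\xi}{64\rho}+\frac{3\rho}2 .$$
Hence $\xi=O(\rho^2)$ from time $s_0+1/10$ on. This holds from $s_0$ on if $\xi(s_0)=O(\rho^2)$. By symmetry, the same statements hold for $1-\xi$ when $\beta\ge1/8$.

\emph{Step 2: the gates.} Put $\rho_k=r(2\pi k)\le2\varrho_\nu e^{-\pi k}$, and call $[2\pi k,2\pi(k+1)]$ the $k$th round. By Step 1, $b=O(\rho_k^2)$ in the first half of the round, and $a\ge1/2$ in the middle third of that half. In the second half, the same holds with $a$ and $b$ exchanged.

\emph{Step 3: one round.} Suppose that
$$U_j(2\pi k)=2^{-m_j(k)}(1+e_{j,k}),\qquad|e_{j,k}|\le1/20,\qquad|V_j(2\pi k)|\le2 .$$
Put $U_j^*=2^{-m_j(k+1)}(1+e_{j,k})$. In the first half of the round, $\dot U_j=O(\rho_k)$. So $U_j-3/4$ is at least $1/8$ if $m_j(k)=0$, and at most $-1/8$ otherwise. By Step 1, from time $2\pi k+1/10$ to the end of this half,
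$$\zeta=\chi(\mathbf m(k))+O(\rho_k^2),\qquad U_j\mu_j(\zeta)=U_j^*+O(\rho_k).$$
The equation for $V_j$ is linear, with $a/r\ge0$, and the integral of $a/r$ over the middle third is at least $\pi/(6\rho_k)$. Hence $|V_j|\le3$ in this half, and $V_j=U_j^*+O(\rho_k)$ at its end.

In the second half, $\dot V_j=O(\rho_k)$. By the same argument, $U_j$ stays within $O(\rho_k)$ of the segment from $U_j(2\pi k)$ to $U_j^*$, and ends at $U_j^*+O(\rho_k)$. Since $m_j(k+1)\le\nu+k+2$,
$$|e_{j,k+1}-e_{j,k}|=O(\rho_k2^{\nu+k})=O\big(\varrho\,(2e^{-\pi})^k\big).$$
Also $e_{j,0}=O(\varrho)$. These errors sum to $O(\varrho)$, so the hypothesis of this step holds for all $k$ when $\varrho$ is small. The assertions follow from the bounds on $U_j$ and $V_j$ just obtained.
\end{proof}

\begin{Lem}\label{lem:machine}
There is a polynomial map $P$ with rational coefficients that sends a cube $\C=[-1,1]^\ell$ into its interior, and there are computable sequences of rational points $\vu^\nu\in[-\frac12,\frac12]^\ell$ and rational numbers $\delta_\nu\in(0,1)$, with the following property. Let $(\vu_t)$ be a finite or infinite sequence in $\C$ with
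$$\|\vu_0-\vu^\nu\|_\infty\le\delta_\nu,\qquad\|\vu_{t+1}-P(\vu_t)\|_\infty\le\delta_\nu2^{-t},$$
and let $\theta_t$ be the last coordinate of $\vu_t$. If $\nu\notin\HH$, then $\theta_t\le0$ for all $t$. If $\nu\in\HH$ and the sequence is infinite, then $\theta_t\ge1/2$ for all large $t$.
\end{Lem}

\begin{proof}
Write the equations for $Z$ as $\dot Z=Y(r,Z)$. Let $d\ge4$ be at least the degree of $Y$ in $Z$. The Euler step of length $r^d$ is
$$r^+=r-r^{d+1},\qquad Z^+=Z+r^dY(r,Z).$$
In the variables $X=(r,rZ)\in\R^{\ell-1}$ this is a polynomial map $\mathcal E$ with $\mathcal E(0)=0$. For a large integer $M$, the map
$$\tilde{\mathcal E}(X)=\Big(1-\big(\|X\|^2/(\ell-1)\big)^{d+3}\Big)^M\mathcal E(X)$$
sends $[-1,1]^{\ell-1}$ into its interior. Indeed, the scalar factor lies in $[0,1]$, and as $M\to\infty$ it tends to zero uniformly outside any neighborhood of $0$. Moreover $\tilde{\mathcal E}=\mathcal E+O(\|X\|^{2d+6})$.

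The function $\psi(\theta)=\theta+\theta^2(1-2\theta)/8$ is nondecreasing on $[-1,1]$ and has range $[-5/8,7/8]$. It fixes $0$ and $1/2$, and $\psi(\theta)\ge\theta$ for $\theta\le1/2$. Define
$$P(X,\theta)=\Big(\tilde{\mathcal E}(X),\ \psi(\theta)+\tfrac1{16}\,r^{d-1}\big(\tfrac34r-rU_J\big)\Big),$$
where $r$ and $rU_J$ are coordinates of $X$. The term added to $\psi$ has modulus at most $7/64$ on $\C$. So $P$ maps $\C$ into its interior. Take $\varrho$ small and rational, and put
$$\vu^\nu=(\varrho_\nu,\varrho_\nu Z^\nu,-\tfrac12),\qquad\delta_\nu=\varrho_\nu^{d+4}.$$

Write $\vu_t=(r_t,r_tZ_t,\theta_t)$. Interpolate the points $(r_t,Z_t)$ linearly at the times $s_0=0$, $s_{t+1}=s_t+r_t^d$. The initial point satisfies the hypotheses of Lemma \ref{lem:ode}. We show by induction that the curve is a near solution.

Suppose that this holds up to time $s_t$. Then $\|Z_t\|_\infty\le3$ and $r_t\le2\varrho_\nu$. Each earlier step has multiplied $r$ by at least $1-2(2\varrho)^d$. So $\delta_\nu2^{-t}\le r_t^{d+3}$ when $\varrho$ is small. It follows that $X_{t+1}=\mathcal E(X_t)+O(r_t^{d+3})$, and hence
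$$\frac{r_{t+1}-r_t}{r_t^d}=-r_t+O(r_t^3),\qquad\frac{Z_{t+1}-Z_t}{r_t^d}=Y(r_t,Z_t)+O(r_t^2).$$
On the next segment, the right sides of \eqref{eq:ode} vary by $O(r_t^{d-2})=O(r_t^2)$. So the error in \eqref{eq:ode} is $O(r^2)$, which is at most $r/2$. This completes the induction.

If the sequence is infinite, then $\sum_tr_t^d=\infty$. Otherwise $s_t$ would be bounded, so $r_t\ge r_0e^{-3s_t/2}$ would be bounded away from zero, which is a contradiction. Finally,
$$\theta_{t+1}=\psi(\theta_t)+r_t^d\Big(\tfrac1{16}\big(\tfrac34-U_J(s_t)\big)+O(r_t^3)\Big).$$
If $\nu\notin\HH$, the last term is always negative by Lemma \ref{lem:ode}, so $\theta_t\le0$ for all $t$. If $\nu\in\HH$, that term is eventually at least $r_t^d/200$. Then $\theta_t$ increases until it reaches $1/2$, and it cannot fall below $1/2$ again.
\end{proof}

\subsection{Convergence is undecidable}

\begin{Thm}\label{thm:undec}
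There is a fully symmetric tensor $\A\in NBQ(n,n)$, with positive integer entries and exactly one M$^+$-eigenpair, and there is a computable sequence of nonempty open rational boxes $\mathcal B_\nu\subset(0,1)^{2n}$, such that the following holds.
\begin{itemize}
\item[(i)] If $\nu\in\HH$, the Collatz method converges to the M$^+$-eigenpair from every point of $\mathcal B_\nu$.
\item[(ii)] If $\nu\notin\HH$, it converges from no point of $\mathcal B_\nu$, and $\bar\lambda_t\le\rho_M(\A)/2$ for all $t\ge1$.
\end{itemize}
Consequently, no algorithm decides whether the Collatz method for $\A$ converges from a given positive rational starting point. Moreover, the probability that it converges from a uniformly distributed point of $(0,1)^{2n}$ is not a computable real number.
\end{Thm}

\begin{proof}
Take $P$ from Lemma \ref{lem:machine}, and let
$$G(\vu)=(1-\theta)^6+\tfrac1{32},$$
where $\theta$ is the last coordinate of $\vu$. Then $G\ge1$ for $\theta\le0$, and $G\le1/16$ for $\theta\in[1/2,1]$. Construct $\A$ as in Section 4, with rational parameters. We clear denominators at the end.

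Let $\mathcal B_\nu$ be the box with center $\frac12(\x(\vu^\nu,1),\x(\vu^\nu,1))$, as in \eqref{eq:start}, and side $\beta\delta_\nu$. Here $\beta>0$ is a small rational constant that does not depend on $\nu$. Every point of $\mathcal B_\nu$ lies in $(0,1)^{2n}$ and is in phase $0$, with $\sigma,\tau\le2$ and deviation $O(\beta\delta_\nu)$. For small $\beta$, the sequence $(\vu_r)$ of Lemma \ref{lem:track} satisfies the hypotheses of Lemma \ref{lem:machine}, and the error in Lemma \ref{lem:track}(iii) is at most $1/2$.

Let $\nu\notin\HH$. Then $\hat G_t\ge1$ for $t<t_*$. If $\sigma_t,\tau_t\le2$, then
$$\sigma_{t+1},\tau_{t+1}\le1+\tfrac8{16}+\tfrac12=2 .$$
So $t_*=\infty$, and (ii) follows from Lemma \ref{lem:track}(i) and Theorem \ref{thm:unique}.

Let $\nu\in\HH$, and suppose that $t_*=\infty$. For all large $t$ we have $\hat G_t\le1$, and $\hat G_t\le1/16$ once in every $L$ steps. Put $\kappa_t=\min\{\sigma_t,\tau_t\}$. Since $3\gamma S_1\le1$,
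$$\kappa_{t+1}\ge\frac{1+\kappa_t^3/16}{2\hat G_t}-\frac12 .$$
A step with $\hat G_t\le1/16$ gives $\kappa_{t+1}\ge7$. At all later steps $\kappa_{t+1}\ge\kappa_t^3/32\ge\frac{49}{32}\kappa_t$. This contradicts $\kappa_t\le S_1$. So $t_*<\infty$, which proves (i). Applying (i) and (ii) to the centers of the boxes gives undecidability.

Let $\mathcal U\subset(0,1)^{2n}$ be the set of starting points from which the method converges. We may take $S$ rational. By Lemma \ref{lem:trap} and Theorem \ref{thm:unique}, $\mathcal U$ is the union over $t$ of the open sets
$$\big\{\min\{\alpha(\x_t),\alpha(\y_t)\}<1/(S\gamma)\big\}.$$
These sets are semialgebraic over $\mathbb Q$, with descriptions computable from $t$. By Tarski's decision procedure, we can enumerate rational boxes whose union is $\mathcal U$.

Suppose that the volume of $\mathcal U$ were computable. Given $\nu$, we could then find a finite union $\mathcal U'\subset\mathcal U$ of these boxes with $\operatorname{vol}(\mathcal U\setminus\mathcal U')<\operatorname{vol}(\mathcal B_\nu)$. By (i) and (ii), $\nu\in\HH$ if and only if $\mathcal B_\nu$ meets $\mathcal U'$. This would decide $\HH$, a contradiction.
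\end{proof}

The centers of the boxes satisfy $\x=\y$. So convergence of the symmetric higher-order power method is also undecidable for this tensor.

\section{A Convergent Collatz Method}

These failures come from the iteration and can be removed without a shift parameter. Replace the new vector by its coordinatewise geometric mean with the old one:
\begin{equation}\label{eq:damped}
x_i^+=\sqrt{x_ig_i/f},\qquad y_j^+=\sqrt{y_jh_j/f}.
\end{equation}
The vectors $\x^+$ and $\y^+$ have unit length automatically. The monotonicity below is an instance of the Baum-Eagon inequality \cite{BE67}, and the last step of the proof is the standard argument of \cite{AMA05}. The point that needs irreducibility is that the iterates stay away from the boundary.

\begin{Thm}\label{thm:damped}
Let $\A\in NBQ(m,n)$ be irreducible. From every positive pair in $\Sp$, the iteration \eqref{eq:damped} converges to an M$^{++}$-eigenpair. The values of $f$ are nondecreasing, and $\underline\lambda_t$ and $\bar\lambda_t$ converge to the corresponding eigenvalue. If $\A$ has only one M$^+$-eigenvalue, this limit is $\rho_M(\A)$.
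\end{Thm}

\begin{proof}
By irreducibility, $\vg$, $\vh$ and $f$ are positive at positive pairs. So all iterates are positive. Apply Jensen's inequality with the probabilities $a_{i_1j_1i_2j_2}x_{i_1}y_{j_1}x_{i_2}y_{j_2}/f$, and then use $\log v\ge1-1/v$. This gives
\begin{align*}
\log\frac{f(\x^+,\y^+)}{f(\x,\y)}&\ge2\sum_i(x_i^+)^2\log\frac{x_i^+}{x_i}+2\sum_j(y_j^+)^2\log\frac{y_j^+}{y_j}\\
&\ge\|\x^+-\x\|^2+\|\y^+-\y\|^2 .
\end{align*}
Let $f_t$ be the value at time $t$ and $s_t$ the length of the next step. Then $f_t$ increases to a limit $f_\infty$,
\begin{equation}\label{eq:ascent}
f_{t+1}-f_t\ge f_0s_t^2,
\end{equation}
and $s_t\to0$.

Next we bound the coordinates from below. Since $s_t\to0$, for each large $t$ there are indices $i_0,j_0$ with $x_{i_0}\ge1/(2\sqrt m)$ and $y_{j_0}\ge1/(2\sqrt n)$ at all times from $t$ to $t+m$. Consider the connected graph of the symmetric part of $\A(:,j_0,:,j_0)$, and put $v_i=\log(1/x_i)\ge0$. If $i$ and $i'$ are adjacent, then $g_i/f$ is at least a positive constant times $x_{i'}$ during this period. Hence
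$$v_i^+\le\tfrac12(v_i+v_{i'})+C .$$
Let $M_t=\max_iv_i$ at time $t$. The inequality shows that $M_{t+k}\le M_t+Ck$ for $k\le m$. By induction on $k\le m$, every vertex at distance at most $k$ from $i_0$ satisfies $v_i\le(1-2^{-k})M_t+C_k$ at time $t+k$, with $C_k$ independent of $t$. Thus
$$M_{t+m}\le(1-2^{-m})M_t+C_m,$$
and $M_t$ is bounded. The same argument applies to $\y$.

Now $g_i-fx_i=f\,((x_i^+)^2-x_i^2)/x_i$, and similarly for $\vh$. So the gradient of $f$ on the product of the spheres has norm at most $Cs_t$ at time $t$. If $f_t=f_\infty$ for some $t$, the sequence is constant from then on, by \eqref{eq:ascent}. Otherwise put $e_t=f_\infty-f_t>0$. The \L ojasiewicz inequality on a compact analytic manifold gives $\vartheta\in(0,1)$ such that $e_t^\vartheta\le C's_t$ for all large $t$. With \eqref{eq:ascent},
$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)\,\frac{e_t-e_{t+1}}{e_t^\vartheta}\ge\frac{(1-\vartheta)f_0}{C'}\,s_t .$$
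Hence $\sum_ts_t<\infty$. The limit is a positive fixed point of \eqref{eq:damped}, that is, an M$^{++}$-eigenpair. The remaining assertions follow by continuity and because $\rho_M(\A)$ is an M$^+$-eigenvalue.
\end{proof}

In particular, for the tensors of Theorems \ref{thm:univ} and \ref{thm:undec}, the iteration \eqref{eq:damped} finds the M-spectral radius from every positive starting point.

\section{Final Remarks}

For positive matrices, uniqueness of the Perron vector and convergence of the Collatz method go together. For positive biquadratic tensors, the first can hold while the method has arbitrary polynomial dynamics. The tensors of Theorem \ref{thm:univ} also satisfy $\rho_*\le\lambda^+_{\min}/2$. So positivity and uniqueness do not restore the min-max characterization either.

Our results have some limits. The tensors of Sections 4 and 5 are very large, and their entries vary widely in size. Theorem \ref{thm:undec} concerns exact arithmetic, whereas the failure in Example \ref{ex:cycle} survives small rounding errors. When there are several M$^+$-eigenvalues, Theorem \ref{thm:damped} does not guarantee the largest one. We do not know whether the Collatz method can fail to converge for a positive tensor with $m=n=2$, or how large $m$ and $n$ must be for chaos to occur.

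\end{document}
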